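# Limits on the Face Dimension of Cuts from Relaxed Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Target cuts from a relaxed decision diagram define facets of the relaxation, and in experiments they define larger faces of the integer hull as the diagram gets wider. We ask how large a face can be guaranteed. In a binary problem with $n$ variables, if some diagram separates a point of the unit cube, then a diagram at most $2n$ times wider yields a supporting cut. We show that no constant fraction of the dimension can be guaranteed at a comparable price. For every fixed $\epsilon\in(0,1/2]$ and all large $n$, there is a binary integer program in which a diagram of width two cuts off the LP optimum and closes the whole gap. Yet every cut for this point from a diagram of width at most $2^{n^{c/\log(1/\epsilon)}}$, in any variable ordering, has face dimension at most $\epsilon n$. Here $c>0$ is an absolute constant. For sets of general integer points, the two bounds improve to $2^{n^c}$ and $n^{1-c}$.

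## 1 Introduction

A cutting plane is often judged by the dimension of the face it defines on the integer hull. Tjandraatmadja and van Hoeve (2019) generate cuts from a relaxed decision diagram, a layered graph whose paths include all feasible solutions. Their target cuts are facet-defining for the convex hull of the paths. For the integer hull itself, they compute certificates of dimension and observe that the certified dimension grows with the width of the diagram. In this paper, we study how much of this observation can be turned into a guarantee.

There is reason to hope for a strong one. Facets of 0/1 polytopes can require coefficients of size $n^{\Omega(n)}$ (Alon and Vũ 1997, Ziegler 2000), but this looks like a difficulty of the last few dimensions. By Siegel's lemma, every face of dimension at most $0.99n$ lies in a hyperplane with polynomially bounded integer coefficients. Moreover, any inequality with such coefficients has a diagram of polynomial width. One might therefore expect that a point that is easy to cut off can also be cut off, at polynomial width, by an inequality with a face of dimension $\Omega(n)$.

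We show that this fails in the worst case. We construct binary integer programs of polynomial size whose LP optimum is cut off by $\sum_k x_k\ge1$, a target cut from a diagram of width two. Nevertheless, every cut for this point from a diagram of polynomial or quasi-polynomial width has dimension at most $n/2^{\Omega(\sqrt{\log n})}$. To exceed any fixed fraction of $n$, the width must be $2^{n^{\Omega(1)}}$. The bounds hold for every variable ordering, every way of constructing the diagram, and every interior point used for the target cut. They also apply to all cuts with moderately large integer coefficients, however these are generated. The results are asymptotic, and we make no attempt to optimize the constants.

Earlier work on the dimension of general-purpose cuts is algorithmic or experimental. Chvátal et al. (2013) raise the dimension of a cut by tilting it with the help of an optimization oracle. Castro et al. (2022) do so by lifting over a decision diagram, and their guarantees assume that the diagram is exact. Walter (2021) measures the dimensions of cuts produced by a solver, and finds that many are not supporting and that dimension does not predict practical strength.

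The closest lower bounds that we know of concern one prescribed inequality. Besides the coefficient bounds above, there are threshold functions whose diagrams have size $2^{n^{\Omega(1)}}$ in every ordering (Hosaka et al. 1997, Takenaga et al. 1997). Corollary 1 of Tjandraatmadja and van Hoeve (2019) shows that a hard face makes the exact diagram large. None of these results prevents a relaxation from producing a different cut of slightly smaller dimension. Our bound must handle all separating inequalities at once, including those that give up most of the dimension. We are not aware of an earlier bound of this kind, even for coefficient size.

Section 2 fixes the terminology, and Section 3 states the upper and lower bounds. Section 4 describes the instances, which are analyzed in Section 5. Sections 6 and 7 specialize the analysis to binary and multivalued diagrams, and Section 8 lists what remains open. Two probabilistic lemmas are proved in the appendices.

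## 2 Decision Diagrams and Cuts

A *decision diagram* $B$ on $n$ ordered variables is a directed acyclic graph with $n+1$ layers of nodes, starting at a single root and ending at a single terminal. Arcs join consecutive layers, and each arc leaving layer $k$ is labeled with a value for the $k$-th variable. We write $S_B$ for the set of points given by paths from the root to the terminal. The *width* of $B$ is the size of its largest layer. The diagram is a BDD if all labels are 0 or 1, and an MDD in general. It is *relaxed* for a set $S$ if $S\subseteq S_B$.

Fix $S$ and a point $\bar x$. A *cut from $B$* is an inequality $u^\top x\ge\beta$ that is valid for $S_B$ and violated by $\bar x$. Its *dimension* is that of the face it defines on $\operatorname{conv}(S)$, and it is *supporting* if this face is nonempty. Suppose that $S$ is full-dimensional. A *target cut* is then a cut given by a facet of $\operatorname{conv}(S_B)$ that meets the segment from a chosen interior point to $\bar x$ (Buchheim et al. 2008).

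Working with all cuts from $B$ loses nothing. A supporting cut is a nonnegative combination of facet-defining inequalities of $\operatorname{conv}(S_B)$ that are tight on its face. One of these is violated by $\bar x$, and it is the target cut for a suitable interior point.

Our lower bound uses only one property of diagrams. It is the usual exchange argument for paths through a common node (Wegener 2000).

**Lemma 1.** *Let $u^\top x\ge\beta$ be valid for $S_B$, where $B$ has width $w$, and let $I$ be a prefix of the variable ordering. Then $\sum_{k\in I}u_kx_k$ takes at most $w$ values on the points of $S_B$ with $u^\top x=\beta$.*

*Proof.* Suppose that two such points have different sums, and that their paths are at the same node after reading $I$. The prefix with the smaller sum, followed by the suffix of the other path, violates the inequality. □

Throughout, logarithms are in base 2, $e_k$ is a unit vector, $\mathbf 1$ is the all-ones vector, and $\|\alpha\|_{\mathbb Z}$ is the distance from a real number $\alpha$ to the nearest integer.

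## 3 Width and Face Dimension

### 3.1 Upper bounds

We begin with what additional width can achieve. Both statements below concern the existence of a diagram, not the time needed to find it.

A supporting cut is always cheap. The idea is to round the coefficients at the scale of the violation, and then to track reduced costs in the diagram up to that scale.

**Proposition 1.** *Let $S\subseteq\{0,1\}^n$ be nonempty and $\bar x\in[0,1]^n$. If a relaxed BDD $B$ of width $w$ yields a cut, then a relaxed BDD of width at most $2nw$, in the same ordering, yields a supporting cut.*

*Proof.* Let $u^\top x\ge\beta$ be a cut from $B$, and let $x^*$ minimize $u^\top x$ over $S$. Scale the cut so that $u^\top(x^*-\bar x)=n$, and round $u$ to a nearest integer vector $u'$. Rounding changes the difference between the values of two points of the cube by at most $n/2$. Hence $\beta'=\min_{x\in S}u'^\top x$ is at least $u'^\top\bar x+n/2$. For $x\in S_B$ we have $u^\top x>u^\top\bar x$, and thus
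$$\beta'-u'^\top x\le u'^\top(x^*-x)<3n/2.$$
Therefore the nonnegative integer $\Delta=\beta'-\min_{x\in S_B}u'^\top x$ is less than $3n/2$.

Give the arcs of $B$ their lengths under $u'$, and reduce these lengths using shortest distances from the root. The reduced lengths are nonnegative integers. A path satisfies $u'^\top x\ge\beta'$ if and only if its reduced length is at least $\Delta$. Split each node according to the reduced length accumulated so far, capped at $\Delta$, and keep the paths that reach the cap. The resulting BDD is relaxed, has width at most $(\Delta+1)w\le2nw$, and yields the supporting cut $u'^\top x\ge\beta'$. □

If the point is cut off by an inequality with small coefficients, each further dimension costs at most a factor of two. This follows from the projection approach of Buchheim et al. (2008).

**Proposition 2.** *Let $S\subseteq\{0,1\}^n$ be full-dimensional. Suppose that $\bar x$ violates a valid inequality $u^\top x\ge\beta$ with $u\in\mathbb Z^n$ and $\|u\|_1\le K$. For every $0\le d<n$, a relaxed BDD of width at most $(K+1)2^d$ yields a cut of dimension at least $d$.*

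*Proof.* Choose a set $D$ of $d$ variables that omits some $k$ with $u_k\ne0$, and let $\phi(x)=(u^\top x,x_D)$. The polytope $\operatorname{conv}(\phi(S))$ has dimension $d+1$ and does not contain $\phi(\bar x)$. A violated facet pulls back to an inequality that is tight at $d+1$ affinely independent points of $S$. This inequality is valid for $\{x\in\{0,1\}^n:\phi(x)\in\phi(S)\}$. That set is represented by a BDD whose nodes record the value of $\phi$ on the partial assignment. □

### 3.2 Lower bound

Our main result is that a constant fraction of the dimension can be far more expensive.

**Theorem 1.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $\epsilon$ with $2^{-c\sqrt{\log n}}\le\epsilon\le1/2$. There is a binary integer program with $n$ variables, objective $\min\mathbf 1^\top x$, and $O(n^2)$ constraints with integer coefficients of absolute value at most $n$. Its feasible set $S$ is full-dimensional, its LP relaxation has a unique optimal solution $\bar x$, and:*

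*(i) The LP value is $1/2$ and the integer optimum is $1$. In every ordering, there is a relaxed BDD of width two whose target cut, for every interior point, is $\mathbf 1^\top x\ge1$.*

*(ii) Every cut for $\bar x$ from a relaxed BDD of width at most $2^{n^{c/\log(1/\epsilon)}}$, in any ordering, has dimension at most $\epsilon n$.*

At the smallest allowed $\epsilon$, the width in (ii) is $2^{2^{\sqrt{\log n}}}$, which eventually exceeds every quasi-polynomial. The theorem also limits face certificates, since no cut covered by (ii) is tight at more than $\epsilon n+1$ affinely independent feasible points.

The lower bound has a consequence that does not mention diagrams.

**Corollary 1.** *In the instances of Theorem 1, let $u^\top x\ge\beta$ be any valid inequality that cuts off $\bar x$ and has dimension greater than $\epsilon n$. Then $u$ has more than $n^{c/\log(1/\epsilon)}$ nonzero entries, and if $u$ is integral, then $\|u\|_1+1>2^{n^{c/\log(1/\epsilon)}}$.*

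*Proof.* The binary solutions of the inequality have a BDD whose nodes record the partial sums of $u^\top x$. Its width is at most $2^{|\operatorname{supp}(u)|}$, and at most $\|u\|_1+1$ if $u$ is integral. □

The intuition behind the construction is arithmetic. Suppose that a tie between two feasible points imposes the equation $p\,u_k=u_v$ for a prime $p$. If $u$ is integral, then $p$ divides $u_v$. If $u_v$ is nonzero and not too large, this can happen for only a few primes, so most such ties must fail.

Two obstacles stand in the way. First, a narrow diagram can produce cuts that have no small integer representation. We arrange the feasible set so that many ties force the coefficients to be nearly integral after a bounded scaling. Second, differences of binary points have no entries of size $p$. We replace the single equation by a nonsingular 0/1 matrix that loses most of its rank modulo $p$.

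## 4 Construction

### 4.1 Variables

Let $a$ be an integer larger than a suitable absolute constant, and assume that $a^{200}\le n\le2^a$. The diagrams that we rule out have width at most $2^a$. Set
$$s=2a^{16},\qquad t=a^{25},\qquad b=a^{63}.$$
Let $r$ be a prime with $a^{27}\le r\le2a^{27}$, and let $p_1,\dots,p_b$ be the first $b$ primes greater than $s$. By Chebyshev's estimate, $p_i\le a^{64}$.

We call the points of the plane $\mathbb F_r^2$ *cells*. A *line* is one of the $ar$ lines of this plane with slope in $\{1,\dots,a\}$. The lines of one slope partition the cells, and two distinct lines share at most one cell. There are four kinds of variables.

1. *Main variables.* Each cell contains a *block* of $m$ variables for every slope $\kappa$ and every $i\le b$. This block has prime $p_i$, and it *belongs to* the line of slope $\kappa$ through the cell. There are $n_0=r^2abm$ main variables.
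2. *Markers.* Each line $L$ has its own set $V_L$ of $s$ variables. Their union is $V$.
3. *Selectors.* These are $x_0,x_1,\dots,x_a$.
4. *Padding variables*, which bring the total to $n$.

Let $m$ be the largest multiple of $t$ for which the first three kinds number at most $n$. Then $n-n_0\le r^2abt+|V|+a+1\le5a^{143}$ and $n_0\le4a^{118}m$. It follows that
$$n-n_0\le n/a\qquad\text{and}\qquad m\ge n/a^{119}.\tag{1}$$

We write $X_L$ for the set of all main variables in the cells of $L$, whether or not their blocks belong to $L$. Its size is $N=n_0/r$.

### 4.2 Feasible set

The construction takes as input a number $\rho\ge0$ and matrices $A_1,\dots,A_b$ with the following property.

**(A)** Each $A_i$ is a nonsingular $m\times m$ matrix with nonnegative integer entries and row sums at most $m$. Its rank modulo $p_i$ is at most $\rho m$.

A block with prime $p_i$ that belongs to $L$ contributes $m$ *patterns* to $L$, one for each row of $A_i$. These patterns are grouped into *clusters* of $a^2$ consecutive rows. A pattern is the vector in $\mathbb Z^n$ that equals

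- its row of $A_i$ on the block;
- a 0/1 string shared by its cluster on the rest of $X_L$;
- a 0/1 string of its own on $V_L$;
- zero elsewhere.

All the strings are chosen uniformly and independently at random. Patterns are labeled by their block and row, even if two happen to coincide as vectors. Each line has $M=rbm=N/a$ patterns, and there are $n_0$ patterns in total.

For each slope $\kappa$, define
$$T_\kappa=\Big\{e_\kappa+\sum_{L\text{ of slope }\kappa}y^L\ :\ y^L\text{ is a pattern of }L\Big\}.$$
The summands have disjoint supports, so these points are binary whenever the matrices are. Let
$$S_0=\{e_v:v\in V\}\cup T_1\cup\dots\cup T_a.$$

The difference of two patterns in one cluster is a difference of two points of $S_0$. On the main variables, it is a difference of two rows of $A_i$, placed on the block. Since the matrices are nonsingular, $\dim S_0\ge(1-a^{-2})n_0$.

Together with $S_0$, the point $e_0$ and the points $e_0+e_k$, for $k$ not a selector, affinely span $\mathbb R^n$. Let $S_1$ be a minimal set of these additional points that does so. By (1),
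$$|S_1|=n-\dim S_0\le2n/a.\tag{2}$$
The feasible set and the point to separate are
$$S=S_0\cup S_1,\qquad \bar x=\frac1{2|V|}\sum_{v\in V}e_v.$$

### 4.3 Properties of the random strings

We need two properties of the patterns. The first says that many patterns cannot have nearly equal partial sums modulo one, unless the weights are nearly integral on most parts of a partition.

**Lemma 2.** *With probability greater than $1/2$, the following holds for every line $L$, every $\xi\in\mathbb R^{X_L}$, and every partition of $X_L$ into possibly empty parts $I_1,\dots,I_t$. Suppose that a set $J$ of at least $M/a$ patterns of $L$ satisfies*
$$\Big\|\sum_{k\in I_j}\xi_k(y_k-y'_k)\Big\|_{\mathbb Z}\le n^{-4}\qquad\text{for all }y,y'\in J\text{ and }j\le t.$$
*Then fewer than $2a^6$ parts contain a variable $k$ with $\|\xi_k\|_{\mathbb Z}>n^{-3}$.*

*Proof.* See Appendix A. □

The second says that many ties within a block force its prime to divide the coefficient of a marker. This remains true if a few variables of the block are ignored.

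**Lemma 3.** *With probability greater than $1/2$, the following holds for every block. Let $L$ be the line it belongs to and $p$ its prime. Let $J$ be a set of at least $(2\rho+8/a)m$ of its patterns, let $E$ be a set of at most $m/a^2$ of its variables, and let $z\in\mathbb Z^n$. Suppose that $z^\top d=0$ for every vector*
$$d=\sum_{y\in J}\lambda_y\,y,\qquad\lambda\in\{0,\pm1\}^J,\qquad\sum_{y\in J}\lambda_y=0,$$
*whose support consists of markers of $L$ and variables of the block outside $E$. Then $p$ divides $z_v$ for some $v\in V_L$.*

*Proof.* See Appendix B. □

From now on, we fix strings for which both properties hold.

## 5 Bounding the Dimension

This section proves the following bound, from which the binary and multivalued results both follow.

**Theorem 2.** *Let $S$ and $\bar x$ be constructed as in Section 4 from matrices satisfying (A). Every cut for $\bar x$ from a relaxed decision diagram of width at most $2^a$, in any ordering, has dimension at most $(2\rho+18/a)n$.*

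Fix such a diagram and a cut $u^\top x\ge\beta$ from it. Validity at the points $e_v$ gives $u_v\ge\beta$ for all $v\in V$. Violation at $\bar x$ gives $\sum_{v\in V}u_v<2|V|\beta$. Hence $\beta>0$, and we may scale the cut so that
$$\beta=1\qquad\text{and}\qquad1\le u_v<2n\quad\text{for all }v\in V.\tag{3}$$

Call a slope $\kappa$ *active* if $T_\kappa$ contains a tight point. For a line $L$ of active slope, let $J_L$ be the set of its patterns that minimize $u^\top y$. For all other lines, let $J_L=\emptyset$. The tight points of $T_\kappa$ are exactly those with $y^L\in J_L$ for every line $L$ of slope $\kappa$. Our goal is to bound $\sum_L|J_L|$.

### 5.1 Scaling the coefficients

Since the tight points of $T_\kappa$ form a product, their partial sums form a sumset, and Lemma 1 says that this sumset is small. We extract a few generators from it with the standard argument on dissociated sets (Tao and Vu 2006).

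**Lemma 4.** *Let $\Sigma_1,\dots,\Sigma_r$ be nonempty finite sets of reals with $|\Sigma_1+\dots+\Sigma_r|\le2^a$. Then there are a set $K$ of at most $a$ indices and reals $\theta_i$, $i\in K$, with the following property. For every $j\notin K$, each difference of two elements of $\Sigma_j$ is a $\{0,\pm1\}$-combination of the $\theta_i$.*

*Proof.* Take a maximal family $(\theta_i)_{i\in K}$ with $\theta_i\in\Sigma_i-\Sigma_i$ whose $2^{|K|}$ subset sums are distinct. The sumset contains a translate of the set of these sums, so $|K|\le a$. Adding a difference $\theta$ from any other $\Sigma_j$ creates two equal subset sums. Exactly one of them uses $\theta$, which gives the required expression. □

Divide the variable ordering into $t$ consecutive intervals, each containing exactly $n_0/t$ main variables. Let $I_j$ be the set of main variables in the $j$-th interval.

For each active slope and each prefix $I$ that ends with one of these intervals, apply Lemma 4 to the sets
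$$\Sigma_L=\Big\{\sum_{k\in I}u_ky_k:y\in J_L\Big\},$$
where $L$ ranges over the lines of that slope. Lemma 1 supplies the hypothesis. Call a line *exceptional* if it lies in $K$ in one of these applications. Each slope has at most $ta\le r/a$ exceptional lines, and we obtain at most $a^2t=a^{27}$ numbers $\theta$ in total.

Next we use simultaneous approximation, in the spirit of Frank and Tardos (1987). Dirichlet's theorem states that for reals $\alpha_1,\dots,\alpha_R$ and a positive integer $Q$, there is an integer $q$ with $1\le q\le Q^R$ and $\|q\alpha_j\|_{\mathbb Z}\le1/Q$ for all $j$ (Schrijver 1986). Apply it with $Q=n^5$ to all the numbers $\theta$ and all the marker coefficients $u_v$. Here $R\le a^{27}+|V|\le5a^{44}$.

Let $z$ be a nearest integer vector to $qu$. By (3) and $\log n\le a$,
$$1\le z_v\le2n\cdot n^{5R}\le2^{26a^{45}}\qquad\text{for all }v\in V.$$
A positive integer has no more prime divisors than its logarithm. Thus, for each line $L$,
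$$\text{at most }s\cdot26a^{45}\le b/a\text{ of the primes }p_i\text{ divide some }z_v\text{ with }v\in V_L.\tag{4}$$

Now let $L$ be a line that is not exceptional, and let $y,y'\in J_L$. The sum of $u_k(y_k-y'_k)$ over one interval is a difference of two prefix sums. After multiplication by $q$, it is therefore within $2a/Q$ of an integer. The markers in the interval contribute an amount within $s/Q$ of an integer. Removing them leaves
$$\Big\|\sum_{k\in I_j\cap X_L}qu_k(y_k-y'_k)\Big\|_{\mathbb Z}\le\frac{2a+s}{Q}\le n^{-4}\qquad\text{for all }j\le t.\tag{5}$$

### 5.2 Near-integrality

Call a main variable $k$ *far* if $\|qu_k\|_{\mathbb Z}>n^{-3}$. Call a line *rich* if it is not exceptional and $|J_L|\ge M/a$. Call a cell *covered* if it lies on at least two rich lines.

By (5) and Lemma 2, the far variables of a rich line lie in fewer than $2a^6$ of the sets $I_j$. For a single line this may say nothing, since the ordering could place the whole line in one interval. However, the ordering cannot concentrate many crossing lines at once.

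**Lemma 5.** *The covered cells contain at most $3n_0/a^3$ far variables.*

*Proof.* Call a line $L$ *heavy for $j$* if $|X_L\cap I_j|\ge N/a^{10}$. Since $|I_j|=rN/a^{25}$, each slope has at most $r/a^{15}$ lines that are heavy for $j$. This gives at most $r/a^{14}$ such lines in total, so at most $r^2/a^{28}$ cells lie on two of them. Summing over the $a^{25}$ values of $j$, we obtain at most $r^2/a^3$ cells. These contain at most $n_0/a^3$ main variables.

Consider a far variable $k\in I_j$ in any other covered cell. One of the rich lines through this cell is not heavy for $j$. Each rich line accounts in this way for at most $2a^6\cdot N/a^{10}$ far variables. There are at most $ar$ rich lines, which gives at most $2n_0/a^3$ further variables. □

### 5.3 Counting ties

*Proof of Theorem 2.* We first bound the number of patterns in $\bigcup_LJ_L$ that arise in five ways.

1. Exceptional lines contribute at most $n_0/a$ patterns.
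2. Lines with $|J_L|<M/a$ contribute at most $n_0/a$.
3. Blocks that belong to a rich line but lie in an uncovered cell contribute at most $n_0/a$. Indeed, at most $b$ of the $ab$ blocks of such a cell belong to a rich line.
4. Blocks that lie in a covered cell and have more than $m/a^2$ far variables contribute at most $3n_0/a$, by Lemma 5.
5. Blocks whose prime divides some $z_v$, with $v$ a marker of the line they belong to, contribute at most $n_0/a$, by (4).

Consider any remaining block, belonging to a line $L$. Let $J$ be the set of its patterns in $J_L$, and let $E$ be the set of its far variables. Then $|E|\le m/a^2$.

Take a vector $d=\sum_{y\in J}\lambda_yy$ as in Lemma 3. All patterns in $J$ have the same value under $u$, and the $\lambda_y$ sum to zero, so $u^\top d=0$. On the support of $d$ we have $|qu_k-z_k|\le n^{-3}$. Moreover, $\|d\|_1\le m(m+s)\le n^2$. Therefore
$$|z^\top d|=|(z-qu)^\top d|\le1/n.$$
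Since $z^\top d$ is an integer, it is zero.

The prime of this block divides no $z_v$ with $v\in V_L$. Lemma 3 thus implies $|J|<(2\rho+8/a)m$. Adding all contributions,
$$\sum_L|J_L|\le(2\rho+15/a)n_0.$$

Every tight point of $S$ lies in the linear span of the patterns in $\bigcup_LJ_L$, the vectors $e_v$ for $v\in V$, the vectors $e_1,\dots,e_a$, and the points of $S_1$. By (1) and (2), the vectors that are not patterns number at most $3n/a$. The bound follows. □

## 6 Binary Decision Diagrams

To prove Theorem 1, we need binary matrices that satisfy (A), and a small integer program for $S$. The matrices come from projective planes, whose incidence matrices are well known to lose rank in their own characteristic (MacWilliams and Mann 1968). An elementary estimate is enough here.

**Lemma 6.** *Let $p$ be a prime, $\nu\ge1$ an integer, and $m\ge(4p^2)^\nu$. There is a nonsingular $m\times m$ matrix with entries in $\{0,1\}$ whose rank modulo $p$ is at most $2(4/7)^\nu m$.*

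*Proof.* Let $H$ be the point–line incidence matrix of the projective plane over $\mathbb F_p$. It has order $f=p^2+p+1$, where $7\le f\le2p^2$, and it satisfies $HH^\top=pI+\mathbf 1\mathbf 1^\top$. Hence $H$ is nonsingular over $\mathbb R$, while $HH^\top$ has rank one modulo $p$. By Sylvester's rank inequality, the rank of $H$ modulo $p$ is at most $(f+1)/2\le4f/7$.

The Kronecker power $H^{\otimes\nu}$ is then nonsingular and has rank at most $(4/7)^\nu f^\nu$ modulo $p$. Place as many copies of it as fit along the diagonal of an $m\times m$ matrix, and complete the diagonal with an identity matrix. The identity has order less than $f^\nu\le2^{-\nu}m$. □

*Proof of Theorem 1.* Let $c=1/2000$ and $\mu=\log(1/\epsilon)$, so that $1\le\mu\le c\sqrt{\log n}$. Set
$$\nu=\lceil5\mu\rceil\le6\mu,\qquad a=\lfloor n^{1/(250\nu)}\rfloor,\qquad\rho=2(4/7)^\nu.$$
For large $n$,
$$a\ge n^{1/(1500\mu)}-1\ge n^{c/\mu}\ge2^{\sqrt{\log n}}.$$
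In particular, $a^{200}\le n\le2^a$ and $18/a\le\epsilon/2$. Since $(4/7)^5<1/16$, we also have $2\rho\le4\epsilon^4\le\epsilon/2$.

By (1), $m\ge a^{250\nu-119}\ge(4p_i^2)^\nu$ for all $i$. Lemma 6 therefore provides binary matrices satisfying (A). The resulting set $S$ is binary and full-dimensional, and Theorem 2 gives (ii).

We now formulate $S$. Write $\tau=x_0+\dots+x_a$, and impose $0\le x\le\mathbf 1$ together with
$$\tau\le1,\qquad\sum_{k\text{ not a selector}}x_k\le1+n\tau,\tag{6}$$
$$\tau+|V|\,x_v+\sum_{v'\in V}x_{v'}\ge1\qquad\text{for all }v\in V.\tag{7}$$
The binary solutions with $\tau=0$ are exactly the points $e_v$, $v\in V$. Binary points with $\tau=1$ satisfy (6) and (7) automatically.

It remains to require that $x_\kappa=1$ implies $x\in T_\kappa$ for $1\le\kappa\le a$, and that $x_0=1$ implies $x\in S_1$. A nonempty set $Y\subseteq\{0,1\}^h$ is described by at most $h|Y|$ clauses, one for each minimal prefix that does not extend to a point of $Y$. Apply this to $S_1$ and to the patterns of each line, restricted to $X_L\cup V_L$. For each slope, add unit clauses for the variables that vanish on $T_\kappa$. Then add to every clause the negation of the corresponding selector. Written as linear inequalities, these are $O(n^2)$ constraints, and they hold at every point of the cube whose selectors are zero.

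Thus $\bar x$ is feasible for the LP relaxation, with value $1/2$. Averaging (7) over $v$ gives $\tau+2\sum_{v\in V}x_v\ge1$, so no feasible point has a smaller value. A point of value $1/2$ must vanish outside $V$ and satisfy all of (7) with equality, so it equals $\bar x$. The integer optimum is $1$, because $0\notin S$ and $e_v\in S$.

Finally, $\{0,1\}^n\setminus\{0\}$ has a BDD of width two in every ordering, which records whether a one has been read. Its convex hull is $\{x\in[0,1]^n:\mathbf 1^\top x\ge1\}$, and the only facet violated by $\bar x$ is $\mathbf 1^\top x\ge1$. This proves (i). □

## 7 Multivalued Decision Diagrams

Tjandraatmadja and van Hoeve (2019) also generate target cuts from MDDs. With general integer variables, a tie can contain the factor $p$ directly. The lower bound then improves to a polynomial loss in dimension.

**Theorem 3.** *There is a constant $c>0$ such that, for all sufficiently large $n$, there are a full-dimensional set $S\subseteq\{0,\dots,n\}^n$ and a point $\bar x$ with the following properties. A relaxed MDD of width two yields the cut $\mathbf 1^\top x\ge1$. Every cut for $\bar x$ from a relaxed MDD of width at most $2^{n^c}$, in any ordering, has dimension at most $n^{1-c}$.*

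*Proof.* Take $a=\lfloor n^{1/200}\rfloor$ and $A_i=p_iI$. By (1), $p_i\le a^{64}\le m$, so (A) holds with $\rho=0$. Theorem 2 bounds the dimension by $18n/a$ for all widths up to $2^a$, and any $c<1/200$ works. The MDD of width two represents $\{0,\dots,n\}^n\setminus\{0\}$. □

## 8 Conclusion

The guarantee that a target cut defines a facet of the relaxation can be carried over to the integer hull only to a limited extent. For binary problems, a factor of $2n$ in width always suffices for a supporting cut. Dimension $\epsilon n$, for fixed $\epsilon>0$, can require width $2^{n^{\Omega(1)}}$, even when width two closes the entire gap.

Our bounds are not tight. Consider full-dimensional binary sets and points that are cut off by an inequality with polynomially bounded integer coefficients. The dimension that polynomial width can guarantee lies between $\Omega(\log n)$, by Proposition 2, and $n/2^{\Omega(\sqrt{\log n})}$, by Theorem 1. We do not know whether the polynomial loss of Theorem 3 also occurs for binary sets. Our instances are also designed for the purpose, and it remains open whether a similar bound holds for independent set or set covering.

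## A Proof of Lemma 2 on Partial Sums

We reduce to finitely many weight vectors and take a union bound, as is common in the study of random matrices (e.g., Rudelson and Vershynin 2008).

Fix a line $L$, and suppose that $\xi$, the parts $I_1,\dots,I_t$, and $J$ violate the statement. Round each $\xi_k$ to the nearest multiple of $n^{-6}$ and reduce it modulo one. Two patterns differ by at most $4n$ in $\ell_1$-norm on $X_L$. The sums in the lemma are therefore still within $2n^{-4}$ of integers. There are also still $2a^6$ variables, in distinct parts, with
$$\|\xi_k\|_{\mathbb Z}>n^{-3}/2>4n^{-4}.$$
Select such variables by a fixed rule that depends only on the rounded vector and the partition, and call them *witnesses*.

The set $J$ meets at least $M/a^3$ clusters. Choose one pattern of $J$ from each of these clusters, and set one of the chosen patterns aside as $y^0$. At most one block contains more than $a^6$ witnesses. Discard the other chosen patterns that come from this block, of which there are at most $m/a^2$. This leaves a set $J'$ with
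$$|J'|\ge M/a^3-1-m/a^2\ge M/(2a^3).$$
Each pattern in $J'$ has at least $a^6$ witnesses outside its own block.

Now fix the rounded vector, the partition, and the labels of $y^0$ and $J'$. The number of choices is at most $n^{6N}\cdot t^N\cdot M\cdot2^M\le n^{9N}$. For each $y\in J'$, take $a^6$ witnesses outside its block. The entries of $y$ at these witnesses are independent uniform bits, also across different patterns, because the patterns come from distinct clusters.

Condition on all other random bits, which include those of $y^0$. If one of the unrevealed bits is $y_k$, with $k\in I_j$, then it is the only unrevealed bit in the requirement
$$\Big\|\sum_{k'\in I_j}\xi_{k'}(y_{k'}-y^0_{k'})\Big\|_{\mathbb Z}\le2n^{-4}.$$
At most one value of this bit meets the requirement, since $\|\xi_k\|_{\mathbb Z}>4n^{-4}$. All the requirements thus hold with probability at most
$$2^{-a^6M/(2a^3)}=2^{-a^2N/2}.$$

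There are at most $n\le2^a$ lines. The probability that the lemma fails is therefore at most $n^{9N+1}2^{-a^2N/2}\le2^{10aN-a^2N/2}<1/2$. □

## B Proof of Lemma 3 on Divisibility

We first record a Littlewood–Offord estimate, proved by the Fourier method of Halász (1977).

**Lemma 7.** *Let $s$ be a positive even integer, let $p>s$ be a prime, and let $\zeta\in\mathbb F_p^s$ have no zero entry. If $\sigma$ is uniform in $\{0,1\}^s$, then $\sigma^\top\zeta$ takes each value with probability at most $s^{-1/2}$.*

*Proof.* By Fourier inversion and Hölder's inequality, each probability is at most
$$\frac1p\sum_{h=0}^{p-1}\prod_{v=1}^s|\cos(\pi h\zeta_v/p)|\le\frac1p\sum_{h=0}^{p-1}\cos^s(\pi h/p).$$
Here we used that multiplication by $\zeta_v$ permutes $\mathbb F_p$. Expand the power by the binomial theorem. Since $s<p$, only the middle term survives the sum over $h$. The right-hand side thus equals $\binom{s}{s/2}2^{-s}\le s^{-1/2}$. □

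*Proof of Lemma 3.* Fix a block with matrix $A$ and prime $p$, belonging to a line $L$. Fix $J$ and $E$, and identify $J$ with a set of rows of $A$. We show that any counterexample $z$ confines the random marker strings to a small subspace.

Associate with each $j\in J$ the vector that consists of row $j$ of $A$ restricted to $E$, followed by the indicator vector of the cluster of $j$. These vectors have at most $2m/a^2$ coordinates, and their subset sums have entries between $0$ and $m^2$. Let $J_0\subseteq J$ be a maximal set for which all subset sums are distinct. Then
$$2^{|J_0|}\le(m^2+1)^{2m/a^2}\le n^{4m/a^2},$$
and so $|J_0|\le4m/a$.

By maximality, each $j\in J\setminus J_0$ gives a linear relation $\lambda\in\{0,\pm1\}^J$ among the associated vectors, supported on $J_0\cup\{j\}$ and with $\lambda_j=1$. These relations are linearly independent modulo $p$. They span a subspace $W\subseteq\mathbb F_p^J$ with $\dim W^\perp\le4m/a$.

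Let $A_J$ be the submatrix of $A$ with rows in $J$. Let $U$ be the sum of $W^\perp$ and the column space of $A_J$ modulo $p$. Then
$$\dim U\le(\rho+4/a)m\le|J|/2,$$
and $U$ does not depend on the random strings.

Each relation $\lambda$ above sums to zero on every cluster and annihilates the columns in $E$. Hence the corresponding combination $d$ of patterns is one of the vectors in the lemma. Suppose that $z$ satisfies the hypothesis of the lemma. Write $z'$ and $\zeta$ for its restrictions to the block and to $V_L$, and write $\sigma_j$ for the marker string of pattern $j$. Then
$$\sum_{j\in J}\lambda_j\big((A_Jz')_j+\sigma_j^\top\zeta\big)=0$$
for each of these relations. It follows that
$$(\sigma_j^\top\zeta)_{j\in J}\in U\pmod p.\tag{8}$$

It remains to show that (8) is unlikely for all $\zeta\in\mathbb F_p^s$ without zero entries. Fix such a $\zeta$ and let $h=|J|$. Following Odlyzko (1988), observe that a vector of $U$ is determined by a fixed set of at most $h/2$ coordinates. The coordinates in (8) are independent. By Lemma 7, (8) holds with probability at most $s^{-h/4}\le a^{-4h}$.

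Since $h\ge8m/a$, there are at most $(em/h)^h\le a^h$ choices of $J$ of size $h$. The same bound holds for the number of sets $E$, since $|E|\le h$. The number of choices of $\zeta$ is at most $p^s\le a^{64s}\le a^h$. Summing over $h$ and over at most $2^a$ blocks, the probability that the lemma fails is at most
$$2^a\sum_{h\ge8m/a}a^{-h}<1/2.\qquad\square$$
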